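# A Statistical Phase Transition for Identity Testing with Coordinate Conditional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identity testing for distributions on $\{+1,-1\}^n$ when the tester may draw samples from the hidden distribution and may resample one coordinate given all the others. Blanca, Chen, Štefankovič and Vigoda showed that a nearly linear number of oracle calls suffices when the visible distribution is balanced and satisfies approximate tensorization of entropy. We determine how far this bound extends among zero-field Ising models of fixed maximum degree $d\ge3$ and fixed temperature.

For total variation distance $\varepsilon\le 1/32$, and with no limit on running time, the worst-case query complexity rises from $\widetilde\Theta(n/\varepsilon^2)$ in the tree uniqueness region to $\widetilde\Theta(n^{3/2}/\varepsilon^2)$ at the threshold and $\widetilde\Theta(n^2/\varepsilon^2)$ beyond it. This holds for ferromagnets and antiferromagnets, and for antiferromagnets the last bound is tight up to a constant factor. For the critical Ising model on the square grid, the complexity is $\widetilde\Theta(n^{15/8}/\varepsilon^2)$.

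We also consider testers that, like the one of Blanca et al., make conditional queries only at their samples. Beyond the threshold they need, in the worst case, $e^{\Omega(n)}$ samples for antiferromagnets and $e^{\Omega(\sqrt n)}$ for ferromagnets. All our lower bounds are unconditional.

## 1 Introduction

In identity testing we know a visible distribution $\mu$ and have oracle access to a hidden distribution $\pi$. With probability at least $2/3$, we must accept if $\pi=\mu$ and reject if $d_{\rm TV}(\pi,\mu)\ge\varepsilon$. On $\Omega=\{+1,-1\}^n$ this can take exponentially many samples, which has motivated stronger, conditional oracles [CRS15].

Blanca, Chen, Štefankovič and Vigoda [BCŠV22] studied a particularly weak one. Besides the *General Oracle*, which returns a sample from $\pi$, the tester has a *Coordinate Oracle*. Given an edge $\{x,y\}$ of the hypercube, this oracle returns $x$ with probability $\pi(x)/(\pi(x)+\pi(y))$ and $y$ otherwise. Its answer is arbitrary if $\pi(x)=\pi(y)=0$. Nothing is assumed about $\pi$. We write $Q(\mu,\varepsilon)$ for the least total number of calls to the two oracles with which an adaptive tester can solve the problem.

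The main test case in [BCŠV22] is the Ising model on a simple graph $G$,
$$\mu_{G,\beta}(\sigma)\propto\exp\Big(\beta\sum_{\{u,v\}\in E(G)}\sigma_u\sigma_v\Big).$$
It is ferromagnetic for $\beta>0$ and antiferromagnetic for $\beta<0$. Let $Q_{d,\beta}(n,\varepsilon)$ be the maximum of $Q(\mu_{G,\beta},\varepsilon)$ over $n$-vertex graphs of maximum degree at most $d$. The tree uniqueness threshold $\beta_c>0$ is defined by $(d-1)\tanh\beta_c=1$.

For $|\beta|<\beta_c$, approximate tensorization of entropy holds [CLV21]. From this, [BCŠV22] obtain a tester with $\widetilde O(n/\varepsilon^2)$ calls, and they prove that $\Omega(n/\varepsilon^2)$ calls are needed even for the uniform distribution. For $\beta<-\beta_c$ and large $d$, they rule out polynomial-time testers unless $\mathsf{RP}=\mathsf{NP}$. Gay, He, Kocurek and O'Donnell [GHKO25] extended the algorithm to mixtures of few distributions satisfying approximate tensorization.

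The hardness result concerns running time only. It leaves open whether $\widetilde O(n/\varepsilon^2)$ calls suffice at every temperature, as they do with the stronger Subcube Oracle [BCŠV22]. To our knowledge, no query lower bound superlinear in $n$ was known for these models.

**The phase diagram.** We show that the nearly linear bound stops exactly at the threshold, and we find the exponent at every temperature. The notation $\widetilde\Theta$ hides factors polylogarithmic in $n/\varepsilon$. Constants may depend on $d$ and $\beta$.

**Theorem 1.1.** *Fix $d\ge3$ and $\beta\in\mathbb R$. For all sufficiently large $n$ and all $0<\varepsilon\le1/32$,*
$$Q_{d,\beta}(n,\varepsilon)=\begin{cases}\widetilde\Theta(n/\varepsilon^2)&\text{if }|\beta|<\beta_c,\\ \widetilde\Theta(n^{3/2}/\varepsilon^2)&\text{if }|\beta|=\beta_c,\\ \widetilde\Theta(n^2/\varepsilon^2)&\text{if }\beta>\beta_c,\\ \Theta(n^2/\varepsilon^2)&\text{if }\beta<-\beta_c.\end{cases}$$

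The first line is the result of [BCŠV22], and we prove the other three. The upper bound $O(n^2/\varepsilon^2)$ holds for every fully supported $\mu$ whose single-coordinate conditional probabilities are bounded below by a constant (Theorem 4.3). So, just past the threshold, antiferromagnets are already as hard as any such distribution.

**Susceptibility and the planar model.** For ferromagnets the exponents have a physical meaning. Let $\mathcal V(G)$ be the variance of the magnetization $\sum_v\sigma_v$ under $\mu_{G,\beta}$, which is $n$ times the susceptibility.

**Theorem 1.2.** *Fix $d\ge3$ and $\beta\ge0$. Let $n$ be sufficiently large, let $0<\varepsilon\le1/32$, and let $G$ have $n$ vertices and maximum degree at most $d$.*

1. *$Q(\mu_{G,\beta},\varepsilon)=O\big(\mathcal V(G)\,\varepsilon^{-2}\log^3(n/\varepsilon)\big)$.*
2. *If $G'$ consists of $\lceil100\ln n\rceil$ disjoint copies of $G$, then $Q(\mu_{G',\beta},\varepsilon)=\Omega\big(\mathcal V(G')\,\varepsilon^{-2}/\log^3n\big)$.*
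3. *If $G$ is the $\sqrt n\times\sqrt n$ grid with free boundary and $\beta=\frac12\ln(1+\sqrt2)$ is the planar critical point, then $Q(\mu_{G,\beta},\varepsilon)=\widetilde\Theta(n^{15/8}/\varepsilon^2)$.*

**Exponential lower bounds for local testers.** Call a tester *$r$-local* if every edge it queries has an endpoint within Hamming distance $r$ of a sample it has already received. The testers of [BCŠV22, GHKO25] are $0$-local. Beyond the threshold, no tester of this kind has polynomial sample complexity.

**Theorem 1.3.** *Fix $d\ge3$ and $|\beta|>\beta_c$. There is $c>0$ such that, for all sufficiently large $n$ and all $0\le r\le cn$, some $n$-vertex graph $G$ of maximum degree at most $d$ has the following property. Every $r$-local tester for $\mu_{G,\beta}$ with $\varepsilon=1/32$, however many coordinate queries it makes, needs at least*

1. *$e^{cn}$ samples if $\beta<-\beta_c$;*
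2. *$\exp\big(c\min\{\sqrt n,\ n/(r+1)\}\big)$ samples if $\beta>\beta_c$.*

**Remark 1.4.** By Pinsker's inequality, our lower bounds also apply to testing at KL divergence $2\varepsilon^2$. Our upper bounds are for total variation distance and count oracle calls only. We make no claim about running time, except for the quadratic tester on ferromagnets (see the end of Section 4.1).

## 2 Overview of Techniques

### 2.1 Algorithmic results

Let $f=\pi/\mu$. As in the pairwise testers of [CRS15], we look for two points at which $f$ differs. If the points are at Hamming distance $L$, we can compare them along a path at a cost proportional to $L^2$.

We choose the first point from $\pi$ and the second by one step of a $\mu$-reversible Markov chain. The total cost is essentially the mean squared jump length divided by the spectral gap. Glauber dynamics gives a tester like that of [BCŠV22], but we are free to design a better chain.

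Our chain starts from the martingale and coupling method for bounding variances [CCKR07]. We turn each coupling into a transition, and accept a long jump with probability inversely proportional to its length. The resulting gap is always at least $1/(2n)$. For ferromagnets the mean squared jump is at most $\mathcal V(G)/n$. At the threshold we bound it by counting self-avoiding walks, using the birthday paradox for non-backtracking walks [BGJ+26, Doz26].

### 2.2 Lower bounds

We reweight many disjoint regions of $\Omega$ with random signs, following Paninski [Pan08]. Samples reveal little when each region has small mass. Coordinate queries reveal little when the weights change slowly along hypercube edges. The task is to find Ising models that have such regions.

At a critical point, the regions come from the magnetizations of $O(\log n)$ blocks. For antiferromagnets beyond the threshold, we build a Gibbs measure that splits into exponentially many clusters at linear distance from one another. To do so we realize an expander code [SS96] using the constant-size gadgets of Sly and Sun [SS14]. The clustering of approximate codewords is a known argument; see, for example, [ABN23].

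## 3 Preliminaries

We write $|x-y|$ for Hamming distance, $W_1$ for the associated Wasserstein distance, and $\mu(g)$ for the expectation of $g$ under $\mu$.

### 3.1 Coordinate queries

Let $\mu$ have full support and put $f=\pi/\mu$. For an edge $e=\{x,y\}$, let $p_e$ and $q_e$ be the conditional probabilities of $x$ given $e$ under $\pi$ and $\mu$. If $\pi(e)>0$, then
$$p_e-q_e=q_e(1-q_e)\,\frac{f(x)-f(y)}{q_ef(x)+(1-q_e)f(y)}.\tag{1}$$
Set $\Delta_e=|p_e-q_e|$ if $\pi(e)>0$, and $\Delta_e=0$ otherwise.

We call $\mu$ *$\eta$-balanced* if it has full support and $q_e\in[\eta,1-\eta]$ for every $e$. Our Ising models are $\eta$-balanced with $\eta=1/(1+e^{2d|\beta|})$.

### 3.2 Ferromagnets

We use the following standard facts about zero-field ferromagnets.

- By Griffiths' inequalities, two-point correlations are nonnegative and do not decrease when vertices or edges are added. In particular $\mathcal V(G)\ge n$.
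- Conditional distributions are stochastically increasing in the pinned spins.
- By Lebowitz's inequality [Leb74], the sum $M$ of the spins in any vertex set satisfies $\mathbb EM^4\le3(\mathbb EM^2)^2$.

**Fact 3.1.** *Every interval of length at most $(\mathbb EM^2)^{1/2}$ contains such a sum $M$ with probability at most $29/32$.*

*Proof.* The Paley–Zygmund inequality gives $\Pr(M^2>\mathbb EM^2/4)\ge3/16$. By symmetry each of the two tails has probability at least $3/32$, and the interval misses one of them. ∎

If $G$ is bipartite, negating the spins on one side is a hypercube automorphism that maps $\mu_{G,\beta}$ to $\mu_{G,-\beta}$. These two distributions therefore have the same query complexity.

## 4 Identity Testing Without Approximate Tensorization

Throughout this section $\mu$ is $\eta$-balanced, and constants may depend on $\eta$.

### 4.1 Testing along paths

Fix a shortest hypercube path $\gamma_{xy}$ between each pair $x,y$. Define
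$$R(x,y)=\frac{|f(x)-f(y)|}{\max\{f(x),f(y)\}},\qquad\text{with }0/0=0.$$

**Lemma 4.1.** *If $\pi(x)>0$, then $\sum_{e\in\gamma_{xy}}\Delta_e\ge\frac\eta2R(x,y)$.*

*Proof.* For a single edge with $\pi(e)>0$ this follows from (1). If $f$ vanishes somewhere on the path, the edge entering the first zero has $R=1$, which suffices. Otherwise $R(x,y)=1-e^{-|\ln f(x)-\ln f(y)|}$, and this satisfies the triangle inequality along the path. ∎

The next lemma is an instance of Levin's work investment strategy [Gol17, Section 8.2.4], which is also used in [BCŠV22].

**Lemma 4.2.** *Let $0<a\le1$. Suppose a source produces independent copies of a random edge $e$. It may also return no edge, in which case we set $\Delta_e=0$. There is a test with $O(a^{-2})$ draws and coordinate queries that accepts if $\pi=\mu$ and rejects if $\mathbb E\Delta_e\ge a$, in each case with probability at least $9/10$.*

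*Proof.* Let $a_j=2^{j-1}a$, where $j\ge0$ ranges over the integers with $a_j\le1$. We have
$$\mathbb E\Delta_e\le a/2+\sum_j2^ja\Pr(\Delta_e\ge a_j).$$
So if $\mathbb E\Delta_e\ge a$, some $j$ satisfies $\Pr(\Delta_e\ge a_j)\ge2^{-j}/(4(j+1)^2)$.

For each $j$, draw $T_j=12\cdot2^j(j+1)^2$ times from the source. For each edge obtained, estimate $p_e$ with error less than $a_j/2$ and failure probability at most $1/(40T_j(j+1)^2)$. This takes $O((j+1)/a_j^2)$ queries per edge. Reject if some estimate differs from $q_e$ by at least $a_j/2$.

The estimates on edges with $\pi(e)>0$ are all accurate except with probability $1/20$. If $\mathbb E\Delta_e\ge a$, then except with probability $e^{-3}<1/20$, some round $j$ draws an edge with $\Delta_e\ge a_j$. Arbitrary answers on edges with $\pi(e)=0$ can only cause additional rejections, and no such edges exist when $\pi=\mu$. The total cost is $O(a^{-2}\sum_j2^{-j}(j+1)^3)=O(a^{-2})$. ∎

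**Theorem 4.3.** *Every $\eta$-balanced $\mu$ satisfies $Q(\mu,\varepsilon)=O(n^2/\varepsilon^2)$.*

*Proof.* Draw $x\sim\pi$, $y\sim\mu$ and a uniform $j\in[n]$ independently. Output the $j$-th edge of $\gamma_{xy}$ if there is one. By Jensen's inequality,
$$\mathbb ER(x,y)=\mathbb E_{x,y\sim\mu}[f(x)R(x,y)]\ge\mathbb E_{x,y\sim\mu}(f(x)-f(y))_+\ge\mu\big((f-1)_+\big)=d_{\rm TV}(\pi,\mu).$$
By Lemma 4.1, we may apply Lemma 4.2 with $a=\eta\varepsilon/(2n)$. ∎

This tester needs only the values $q_e$ and samples from $\mu$ with inverse-polynomial total variation error. For zero-field ferromagnets it therefore runs in polynomial time at every temperature, using the sampler of [RW99].

### 4.2 Testing with a Markov chain

**Theorem 4.4.** *Let $P$ be a $\mu$-reversible Markov chain, and let $X\sim\mu$ and $Y\sim P(X,\cdot)$. Suppose that $0<\lambda\le1$ and that*
$$\lambda\operatorname{Var}_\mu(g)\le\tfrac12\mathbb E(g(X)-g(Y))^2\quad\text{for all }g.$$
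*Put $\mathcal J=\mathbb E|X-Y|^2$. Then*
$$Q(\mu,\varepsilon)=O\Big(\frac{1+\mathcal J}{\lambda\varepsilon^2}\log^3\frac2{\lambda\varepsilon}\Big).$$

*Proof.* A *random pair* consists of $x\sim\pi$ and $y\sim P(x,\cdot)$. It costs one sample. Let $b=\lambda\varepsilon^2$ and $m=\lceil\log_2(2/b)\rceil+1$.

Suppose $d_{\rm TV}(\pi,\mu)\ge\varepsilon$. The standard comparison with Hellinger affinity gives $\operatorname{Var}_\mu(\sqrt f)=1-\mu(\sqrt f)^2\ge\varepsilon^2$. Also,
$$\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2\le(f(x)+f(y))R(x,y)^2.$$
Taking $g=\sqrt f$ and using reversibility, we find that a random pair has $\mathbb ER^2\ge b$. Since $R^2\le b/2+\sum_{j=0}^{m-1}2^{1-j}\mathbf 1[R^2\ge2^{-j}]$, some $0\le j<m$ satisfies
$$\Pr(R^2\ge2^{-j})\ge2^jb/(4m).\tag{2}$$

For each $0\le j<m$, the tester draws $T_j=\lceil12m/(2^jb)\rceil=O(m/(2^jb))$ random pairs. On each pair with $x\ne y$ it runs Lemma 4.2, using uniform edges of $\gamma_{xy}$ as the source and $a=\eta2^{-j/2}/(2|x-y|)$. A majority of $O(m)$ repetitions reduces the error probability to $1/(100\sum_jT_j)$. The pair is thus allotted $O(m2^j|x-y|^2)$ queries. The tester rejects if any of these tests rejects.

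When $\pi=\mu$, the expected total allotment is $O(m^3\mathcal J/b)$. If the actual allotment exceeds $100$ times that expectation, the tester rejects without making any coordinate query. This enforces the claimed bound for every $\pi$.

If $\pi=\mu$, the tester rejects with probability at most $2/100$. If $\pi$ is $\varepsilon$-far from $\mu$, then by (2), with probability at least $1-e^{-3}$ some round $j$ contains a pair with $R\ge2^{-j/2}$. By Lemma 4.1, the tester then rejects with probability at least $99/100$. ∎

### 4.3 A chain built from couplings

Order the coordinates as $v_1,\dots,v_n$. A *prefix* $\tau$ is an assignment to $v_1,\dots,v_{i-1}$ for some $i\in[n]$. Let $\mu^{\tau,\pm}$ be $\mu$ conditioned on $\tau$ and on $x_{v_i}=\pm1$. Define
$$w_\tau=\mu(\tau)\,\mu(x_{v_i}=1\mid\tau)\,\mu(x_{v_i}=-1\mid\tau),\qquad D_\tau=W_1(\mu^{\tau,+},\mu^{\tau,-}),\qquad\mathcal W=\sum_\tau w_\tau D_\tau^2.$$
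The sum is over prefixes of all lengths. Orthogonality of martingale increments gives
$$\operatorname{Var}_\mu(g)=\sum_\tau w_\tau\big(\mu^{\tau,+}(g)-\mu^{\tau,-}(g)\big)^2.\tag{3}$$

**Lemma 4.5.** *For every ordering, $Q(\mu,\varepsilon)=O\big((n+\mathcal W)\,\varepsilon^{-2}\log^3(n/\varepsilon)\big)$.*

*Proof.* Let $\kappa_\tau$ be an optimal coupling of $\mu^{\tau,+}$ and $\mu^{\tau,-}$. For $x\ne y$ set
$$\mu(x)P(x,y)=\frac1n\sum_\tau w_\tau\big(\kappa_\tau(x,y)+\kappa_\tau(y,x)\big)\min\Big\{1,\frac{D_\tau}{|x-y|}\Big\}.$$
Only the $n$ prefixes of $x$ contribute. After summing over $y$, each contributes at most $\mu(x)/n$. Putting the remaining mass on $P(x,x)$ therefore gives a reversible chain.

Let $(X',Y')\sim\kappa_\tau$ and $L=|X'-Y'|\ge1$. Since $\mathbb EL=D_\tau$, we have $\mathbb E\max\{1,L/D_\tau\}\le2$. By Cauchy–Schwarz,
$$\big(\mathbb E[g(X')-g(Y')]\big)^2\le2\,\mathbb E\big[(g(X')-g(Y'))^2\min\{1,D_\tau/L\}\big].$$
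Substituting in (3) shows that $P$ satisfies the hypothesis of Theorem 4.4 with $\lambda=1/(2n)$. Moreover $\mathbb E[L^2\min\{1,D_\tau/L\}]\le D_\tau^2$, so $\mathcal J\le2\mathcal W/n$. Now apply Theorem 4.4. ∎

### 4.4 Applications

*Proof of Theorem 1.2(1).* Let $M=\sum_v\sigma_v$. A monotone coupling gives $D_\tau\le\frac12(\mu^{\tau,+}(M)-\mu^{\tau,-}(M))$. By (3), $\mathcal W\le\mathcal V(G)/4$. Since $\mathcal V(G)\ge n$, Lemma 4.5 gives the result. ∎

For the rest of this section let $|\beta|=\beta_c$, and put $t=\tanh|\beta|=1/(d-1)$. Define $S_G(v)=\sum_\gamma t^{|\gamma|}$, where $\gamma$ ranges over the self-avoiding walks from $v$, including the walk of length zero.

We need two known lemmas, and we include proofs for completeness. The first is a standard recursive coupling bound in the spirit of [Wei06]. The second is the birthday bound of Bencs et al. [BGJ+26]; see also Dozier [Doz26]. Its proof is in Section 4.5.

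**Lemma 4.6.** *For the Ising model on $G$ with arbitrary finite external fields, $W_1\big(\mu(\cdot\mid\sigma_v=1),\mu(\cdot\mid\sigma_v=-1)\big)\le S_G(v)$.*

*Proof.* Use induction on the number of vertices. On $G-v$, the two measures are Ising models whose fields differ by $2\beta$ at each neighbor of $v$. Change these fields one at a time.

Changing the field at $u$ preserves the conditional distributions given $\sigma_u$. It moves the marginal of $\sigma_u$ by at most $\sup_h\frac12|\tanh(h+\beta)-\tanh(h-\beta)|=t$. By induction this step costs at most $tS_{G-v}(u)$. The total, including the disagreement at $v$, is at most $1+t\sum_{u\sim v}S_{G-v}(u)=S_G(v)$. ∎

**Lemma 4.7.** *If $G$ has $n$ vertices and maximum degree at most $d$, then $S_G(v)=O(\sqrt n\log n)$ for every $v$.*

*Proof of the upper bounds in Theorem 1.1.* Theorem 4.3 covers $|\beta|>\beta_c$, so let $|\beta|=\beta_c$. Order the vertices uniformly at random, and let $G_v$ be $G$ with all vertices preceding $v$ deleted. Pinned spins act as external fields, so Lemma 4.6 gives $\mathcal W\le\frac14\sum_vS_{G_v}(v)^2$.

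A self-avoiding walk $\gamma$ from $v$ survives in $G_v$ with probability $1/(|\gamma|+1)$. The walks from $v$ of any one length have total weight at most $d/(d-1)\le3/2$. Expanding the square and requiring only the longer walk to survive, we get
$$\mathbb E\,S_{G_v}(v)^2\le2\sum_\gamma\frac{t^{|\gamma|}}{|\gamma|+1}\sum_{\gamma':\,|\gamma'|\le|\gamma|}t^{|\gamma'|}\le3S_G(v).$$
By Lemma 4.7, some ordering has $\mathcal W=O(n^{3/2}\log n)$. Lemma 4.5 completes the proof. ∎

### 4.5 Self-avoiding walks: proof of Lemma 4.7

Take two copies of $G$ and join each vertex of degree less than $d$ to its copy. Doing this at most $d$ times gives a $d$-regular simple graph on at most $2^dn$ vertices, and does not decrease $S_G(v)$. So we may assume that $G$ is $d$-regular.

Let $\ell=\lceil4\sqrt n\rceil$ and $T=2\ell\lceil32\ln(dn)\rceil+\ell$. Let $X_0,\dots,X_T$ be a non-backtracking random walk started on any directed edge, and let $p$ be the probability that it repeats a vertex. We show that $p\ge3/16$. The Markov property then gives
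$$S_G(v)=1+\frac d{d-1}\sum_{j\ge1}{\Pr}_v(\text{no repeated vertex in }j\text{ steps})=O(T).$$

The directed edges $e_i=(X_i,X_{i+1})$ form a doubly stochastic chain. Their entropies $H(e_i)$ are thus nondecreasing and lie in $[0,\ln(dn)]$. Choose $s\le T-3\ell$ with $H(e_{s+2\ell})-H(e_s)\le1/32$. Put $I=\{s+\ell+1,\dots,s+2\ell\}$ and $A=\{X_i:i\in I\}$.

For $i\in I$, consider three arms of $\ell$ steps leaving $X_i$:

- the *past* $X_{i-1},\dots,X_{i-\ell}$;
- the *future* $X_{i+1},\dots,X_{i+\ell}$;
- a *fresh* non-backtracking walk whose first step is uniform among the other $d-2$ neighbors of $X_i$.

Given $X_0,\dots,X_i$, the fresh arm and the future are exchangeable. So the fresh arm meets the past or $X_i$ with probability at most $p$.

Given $e_i$, the past has $(d-1)^\ell$ possible values. Its conditional entropy is
$$H(e_{i-\ell})+\ell\ln(d-1)-H(e_i)\ge\ell\ln(d-1)-1/32.$$
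By Pinsker's inequality, making the past uniform given $e_i$ changes the joint law of the arms by at most $1/8$ in total variation. After this change, the past and the fresh arm are exchangeable given the future. So the fresh arm meets the future with probability at most $p+1/4$. In total, it avoids $A$ with probability at least $3/4-2p$.

For a fixed set $A$, let $u_A(a)$ be the probability that a non-backtracking walk from $a$, with a uniform first step, avoids $A$ at times $1,\dots,\ell$. For a stationary walk $(Z_j)$, the events $\{Z_j\in A;\ Z_{j+1},\dots,Z_{j+\ell}\notin A\}$ with $1\le j\le\ell$ are disjoint. Hence $\sum_{a\in A}u_A(a)\le n/\ell$.

Given the whole walk $X$, the fresh arm at $X_i$ avoids $A$ with probability at most $\frac d{d-2}u_A(X_i)\le3u_A(X_i)$. Restrict to the event that $X$ has no repeated vertex, and sum over $i\in I$. This gives $\ell(3/4-3p)\le3n/\ell$, so $p\ge3/16$. ∎

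## 5 Statistical Lower Bounds

### 5.1 Slowly varying perturbations

In this subsection $\mu$ is any fully supported distribution on $\Omega$, $0<\varepsilon\le1/32$, and $c_0>0$ is a small absolute constant.

**Lemma 5.1.** *Let $s>0$ and $\rho\le1/400$. Let $\psi_1,\dots,\psi_K:\Omega\to[0,1]$ have disjoint supports, and suppose each changes by at most $1/s$ along any edge. Assume that $\mu(\psi_j)\le\rho$ for all $j$ and that $\sum_j\mu(\psi_j)\ge1/2$.*

1. *$Q(\mu,\varepsilon)\ge c_0\min\{s^2,\rho^{-1/2}\}/\varepsilon^2$.*
2. *Let $B\subseteq\Omega$, and suppose every $\psi_j$ is constant on the ball of radius $r+1$ around each $x\notin B$. Then every $r$-local tester needs at least $c_0\min\{\rho^{-1/2},1/\mu(B)\}$ samples.*

*Proof.* Let $a=8\varepsilon\le1/4$. For uniform $\xi\in\{\pm1\}^K$ put
$$F_\xi=\sum_j\xi_j\psi_j,\qquad f_\xi=1+a\big(F_\xi-\mu(F_\xi)\big),\qquad\pi_\xi=f_\xi\mu.$$
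Then $1/2\le f_\xi\le3/2$, and $f_\xi$ changes by at most $2a/s$ along an edge.

We have $\mu(|F_\xi|)\ge1/2$ and $\mathbb E_\xi\,\mu(F_\xi)^2\le\rho$. With probability at least $1-16\rho\ge0.96$ we thus have $|\mu(F_\xi)|\le1/4$. In that case $d_{\rm TV}(\pi_\xi,\mu)\ge a/8=\varepsilon$.

Run a tester limited to $T$ calls in three experiments.

- (A) Both oracles use $\mu$.
- (B) Samples come from $\pi_\xi$, while coordinate queries are answered using $\mu$.
- (C) Both oracles use $\pi_\xi$.

For a correct tester, the acceptance probabilities in (A) and (C) differ by more than $1/4$.

*Comparing (B) and (C).* Fix $\xi$. By (1), $|p_e-q_e|\le4aq_e(1-q_e)/s$. So the KL divergence between the answers to any query is at most $(p_e-q_e)^2/(q_e(1-q_e))\le4a^2/s^2$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $a\sqrt{2T}/s$.

*Comparing (A) and (B).* These experiments differ only in the samples, so it suffices to compare $\mu^{\otimes T}$ with $\mathbb E_\xi\pi_\xi^{\otimes T}$. Let $\Sigma$ be the covariance matrix of $(\psi_j)$ under $\mu$. Since the supports are disjoint, $0\preceq\Sigma\preceq\operatorname{diag}(\mu(\psi_j^2))$. Hence $\|\Sigma\|\le\rho$, $\operatorname{tr}\Sigma\le1$ and $\operatorname{tr}\Sigma^2\le\rho$.

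Put $b=Ta^2$ and assume $b^2\rho<1$. Let $\xi'$ be an independent copy of $\xi$, and let $g$ be a standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$ twice,
$$\begin{aligned}1+\chi^2\big(\mathbb E_\xi\pi_\xi^{\otimes T}\,\|\,\mu^{\otimes T}\big)&=\mathbb E(1+a^2\xi^{\mathsf T}\Sigma\xi')^T\le\mathbb Ee^{b\xi^{\mathsf T}\Sigma\xi'}\le\mathbb Ee^{b^2\|\Sigma\xi\|^2/2}=\mathbb Ee^{bg^{\mathsf T}\Sigma\xi}\\&\le\mathbb Ee^{b^2\|\Sigma g\|^2/2}=\det(I-b^2\Sigma^2)^{-1/2}\le(1-b^2\rho)^{-1/2}.\end{aligned}$$

If $T$ is below the bound in part 1 and $c_0$ is small, both comparisons give total variation distance at most $1/8$. This is a contradiction.

For part 2, let $T$ count samples only. The comparison of (A) and (B) is unchanged. Until a sample lands in $B$, the function $f_\xi$ is constant on every edge that an $r$-local tester may query, so $p_e=q_e$ there. Thus (B) and (C) can be coupled to agree except with probability $\frac32T\mu(B)$. We conclude as before. ∎

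We apply the lemma in two forms.

**Corollary 5.2 (clusters).** *Let $\rho\le1/400$, and let $A_1,\dots,A_K\subseteq\Omega$ be nonempty sets at pairwise distance at least $4s$. Suppose that each $A_j$, and also the complement $B$ of their union, has mass at most $\rho/2$. Then $Q(\mu,\varepsilon)\ge c_0\min\{s^2,\rho^{-1/2}\}/\varepsilon^2$. If $r+1\le s$, every $r$-local tester needs at least $c_0\rho^{-1/2}$ samples.*

*Proof.* Take $\psi_j(x)=\min\{1,(2-\operatorname{dist}(x,A_j)/s)_+\}$. The supports are disjoint, and that of $\psi_j$ lies in $A_j\cup B$. Also $\psi_j=1$ within distance $s$ of $A_j$. Apply Lemma 5.1. ∎

**Corollary 5.3 (blocks).** *Let $n\ge5$, and let $M_1,\dots,M_k$ be the sums of the spins over $k$ disjoint sets of coordinates. Suppose that every axis-parallel cube of side $w$ in $\mathbb R^k$ contains $\mathbf M=(M_1,\dots,M_k)$ with probability at most $n^{-4}$. Then $Q(\mu,\varepsilon)=\Omega(w^2/(k^2\varepsilon^2))$.*

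*Proof.* The hypothesis forces $w\le2n$. Tile $\mathbb R^k$ by cubes $C$ of side $w$, and put
$$\psi_C(x)=\min\Big\{1,\frac{4k}w\operatorname{dist}_\infty\big(\mathbf M(x),\mathbb R^k\setminus C\big)\Big\}.$$
Under a uniformly random shift of the tiling, each coordinate of $\mathbf M$ is within $w/(4k)$ of a dividing hyperplane with probability $1/(2k)$. So some shift has $\sum_C\mu(\psi_C)\ge1/2$. One spin flip moves $\mathbf M$ by at most $2$. Apply Lemma 5.1 with $s=w/(8k)\le n$ and $\rho=n^{-4}$. ∎

*Proof of Theorem 1.2(2).* Let $M_j$ be the magnetization of the $j$-th of the $k=\lceil100\ln n\rceil$ copies. By Fact 3.1 and independence, a cube of side $\sqrt{\mathcal V(G)}$ has probability at most $(29/32)^k\le(kn)^{-4}$. Apply Corollary 5.3 and use $\mathcal V(G')=k\mathcal V(G)$. ∎

### 5.2 The uniqueness threshold

We need graphs whose magnetization fluctuates at scale $N^{3/4}$. Such fluctuations also underlie the $\Omega(N^{3/2})$ mixing lower bound of [CCYZ25]. We give a short direct proof of the form we use.

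**Lemma 5.4.** *Let $\beta=\beta_c$. For all large even $N$ there is a simple bipartite $d$-regular graph $G$ on $N$ vertices with $\mathcal V(G)=\Omega(N^{3/2})$.*

*Proof.* Let $t=1/(d-1)$, and put $\Gamma=\sum_C|C|t^{|C|}$, where $C$ ranges over cycles of length at least $3$.

*Step 1: some such graph has $\Gamma=O(\sqrt N)$.* Use the bipartite configuration model with $m=N/2$ vertices on each side. Writing $(m)_j$ for the falling factorial, the expected number of cycles of length $2j$ is $(m)_j^2(d(d-1))^{2j}/(2j\,(dm)_{2j})$. Since $d\ge3$,
$$\mathbb E\Gamma=\sum_{j=2}^m\frac{(m)_j^2\,d^{2j}}{(dm)_{2j}}\le\sum_{j=2}^m\prod_{i=0}^{j-1}\Big(\frac{3m-3i}{3m-2i-1}\Big)^2\le\frac94\sum_{j\ge2}e^{-(j-1)(j-2)/(3m)}=O(\sqrt N).$$
The graph is simple with probability bounded away from zero [Wor99]. Markov's inequality completes this step.

*Step 2: this graph has large variance.* The high-temperature expansion states that, for $u\ne v$,
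$$\mathbb E[\sigma_u\sigma_v]=\sum_{F:\,\partial F=\{u,v\}}t^{|F|}\Big/\sum_{F:\,\partial F=\emptyset}t^{|F|}.$$
Here $F$ ranges over edge sets, and $\partial F$ is the set of vertices of odd degree in $F$.

Let $\mathbf F$ be a random edge set with $\partial\mathbf F=\emptyset$, chosen with weight $t^{|\mathbf F|}$. It contains a given cycle $C$ with probability at most $t^{|C|}$, because deleting $C$ leaves all degrees even. Since $\mathbf F$ is a union of cycles, it touches a vertex $z$ with probability at most $h(z)=\sum_{C\ni z}t^{|C|}$. Note that $\sum_zh(z)=\Gamma$.

In the numerator, keep only the sets that consist of a path from $u$ to $v$ and a vertex-disjoint even subgraph. For any $L$ this gives
$$\mathcal V(G)\ge\sum_{\ell=1}^Lt^\ell\sum_{\gamma:\,|\gamma|=\ell}\Big(1-\sum_{z\in\gamma}h(z)\Big),\tag{4}$$
where $\gamma$ ranges over all oriented self-avoiding walks.

There are $\frac d{d-1}Nt^{-\ell}$ non-backtracking walks of length $\ell$. Of these, $\frac d{d-1}t^{-\ell}$ visit a given vertex at a given time. A non-backtracking walk that is not self-avoiding traverses some cycle as a consecutive segment. So there are at most $\sum_C2|C|\,\ell\,(d-1)^{\ell-|C|}=2\ell\Gamma t^{-\ell}$ such walks.

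The $\ell$-th term of (4) is therefore at least $N-2\ell\Gamma-\frac32(\ell+1)\Gamma\ge N-5\ell\Gamma$. Take $L$ to be a small constant multiple of $\sqrt N$, so that every term is at least $N/2$. ∎

*Proof of the lower bound in Theorem 1.1 for $|\beta|=\beta_c$.* Let $k=\lceil100\ln n\rceil$, and let $N$ be the largest even integer at most $n/k$. Take $k$ copies of the graph from Lemma 5.4, and add isolated vertices to reach $n$ vertices.

For $\beta=\beta_c$, Fact 3.1 and Corollary 5.3 give the bound
$$\Omega\big(N^{3/2}/(k^2\varepsilon^2)\big)=\Omega\big(n^{3/2}/(\varepsilon^2\log^{7/2}n)\big).$$
The graph is bipartite, so the same bound holds for $\beta=-\beta_c$. ∎

### 5.3 The critical planar model

Let $\beta=\frac12\ln(1+\sqrt2)$ and $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$. We use the Edwards–Sokal coupling, in which spins are obtained by giving independent uniform signs to the clusters of the FK model [Gri06]. We need two known estimates.

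- **(P1)** In infinite volume, $\mathbb E[\sigma_u\sigma_v]=\Theta(\|u-v\|^{-1/4})$ for $u\ne v$ [MW73, DHN11].
- **(P2)** There is $\delta>0$ such that, for every $r\ge1$ and every boundary condition on $\Lambda_{2r}$, with probability at least $\delta$ no open path joins $\Lambda_r$ to $\partial\Lambda_{2r}$. This is the standard annulus form of [DHN11, Theorem 1].

For a box $B$, let $U(B)$ be the set of its vertices not joined to $\partial B$ by an open path. All edges leaving $U(B)$ are closed. By the domain Markov property, given $U(B)$ and the edges not inside it, the spins on $U(B)$ form a free Ising model that is independent of the other spins.

*Proof of Theorem 1.2(3).* Griffiths' inequality and (P1) give $\mathcal V(G)=O(n^{15/8})$. The upper bound follows from part 1.

For the lower bound, we first check that free boxes satisfy
$$\mathcal V(\Lambda_\ell)=\Omega(\ell^{15/4}).\tag{5}$$
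In infinite volume, the sum $M$ of the spins in $\Lambda_r$ has $\mathbb EM^2=\Omega(r^{15/4})$ by (P1). Iterating (P2), choose a constant $K$ such that the event $\mathcal E$ that $\Lambda_r$ is joined to $\partial\Lambda_{Kr}$ has probability at most $1/12$.

Cauchy–Schwarz and Lebowitz's inequality give $\mathbb E[M^2\mathbf 1_{\mathcal E}]\le\frac12\mathbb EM^2$. Outside $\mathcal E$ we have $\Lambda_r\subseteq U(\Lambda_{Kr})$, so Griffiths' inequalities give $\mathbb E[M^2\mathbf 1_{\mathcal E^c}]\le\mathcal V(\Lambda_{Kr})$. Hence $\mathcal V(\Lambda_{Kr})\ge\frac12\mathbb EM^2$, and (5) follows by monotonicity.

Now let $k=\lceil(50/\delta)\ln n\rceil$. Place $k$ disjoint translates $B_1,\dots,B_k$ of $\Lambda_{2\ell}$ in the grid, with $\ell=\Theta(\sqrt{n/k})$. Let $M_j$ be the sum of the spins in $B_j$. Call $j$ *good* if $U(B_j)$ contains the central translate of $\Lambda_\ell$. By (P2), this has probability at least $\delta$ given all edges outside $B_j$.

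Condition on all the sets $U(B_j)$ and on the spins outside their union. The $M_j$ are then independent. For good $j$, the variable $M_j$ is a constant plus the magnetization of a zero-field ferromagnet with variance at least $\mathcal V(\Lambda_\ell)$. By Fact 3.1, a cube of side $\sqrt{\mathcal V(\Lambda_\ell)}$ has probability at most
$$\mathbb E\,(29/32)^{\#\{j\text{ good}\}}\le(1-3\delta/32)^k\le n^{-4}.$$
Corollary 5.3 and (5) give $Q(\mu_{G,\beta},\varepsilon)=\Omega\big(n^{15/8}/(\varepsilon^2\log^{31/8}n)\big)$. ∎

### 5.4 The non-uniqueness region

The remaining lower bounds follow from one structural statement.

**Theorem 5.5.** *Fix $d\ge3$ and $|\beta|>\beta_c$. There is $c_1\in(0,1)$ such that, for all large $n$, there are an $n$-vertex graph $G$ of maximum degree at most $d$ and subsets $A_j$ of $\Omega$ with the following properties. The sets are at pairwise distance at least $c_1n$, and their union has $\mu_{G,\beta}$-mass at least $1-e^{-c_1n}$. Moreover:*

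1. *if $\beta<-\beta_c$, every $A_j$ has mass at most $e^{-c_1n}$;*
2. *if $\beta>\beta_c$, there are two sets, each of mass at most $1/2$.*

*Proof of Theorem 1.3 and of the lower bounds in Theorem 1.1 for $|\beta|>\beta_c$.* For $\beta<-\beta_c$, apply Corollary 5.2 with $s=c_1n/4$ and $\rho=2e^{-c_1n}$. This gives $\Omega(n^2/\varepsilon^2)$ calls for all testers. It also gives $e^{\Omega(n)}$ samples for $r$-local testers with $r+1\le s$.

For $\beta>\beta_c$, take $k$ copies of the $m$-vertex graph from Theorem 5.5, and add $n-km$ isolated vertices. Choosing one of the two sets in each copy gives $2^k$ product sets. Each has mass at most $2^{-k}$, and they are at pairwise distance at least $c_1m$. The complement of their union has mass at most $ke^{-c_1m}$, which is at most $2^{-k}$ whenever $c_1m\ge4k$. Corollary 5.2 then applies with $s=c_1m/4$ and $\rho=2^{1-k}$, provided $k\ge10$.

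For Theorem 1.1, take $k=\lceil4\log_2n\rceil+1$ and $m=\lfloor n/k\rfloor$. This gives $\Omega(n^2/(\varepsilon^2\log^2n))$.

For Theorem 1.3, take $m=\lceil(4/c_1)\max\{\sqrt n,r+1\}\rceil$ and $k=\lfloor n/m\rfloor$. If $r\le cn$ with $c$ small enough, then $k$ exceeds any required constant and $k=\Theta(\min\{\sqrt n,n/(r+1)\})$. The corollary gives $2^{\Omega(k)}$ samples. ∎

#### 5.4.1 Simulating low temperature

We use the zero-field case of the gadget of Sly and Sun.

**Lemma 5.6** ([SS14, Proposition 4.2]). *Let $d\ge3$ and $\beta<-\beta_c$. There is $\zeta\in(0,1)$ such that the following objects exist for all $k\ge1$ and $\theta>0$:*

- *a bipartite graph $H$ of maximum degree at most $d$;*
- *sets $T^+$ and $T^-$ on opposite sides of $H$, each consisting of $k$ terminals of degree at most $d-1$;*
- *a phase function $Y$ from configurations on $H$ to $\{\pm1\}$.*

*With $T=T^+\cup T^-$ and $s_v=\pm1$ for $v\in T^\pm$, they satisfy, for all $y\in\{\pm1\}$ and $\tau\in\{\pm1\}^T$,*
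$$e^{-\theta}\le\frac{\mu_{H,\beta}(Y=y,\ \sigma_T=\tau)}{\frac12\prod_{v\in T}\frac12(1+\zeta ys_v\tau_v)}\le e^\theta.\tag{6}$$

We may assume that $Y$ is odd. To arrange this, add an isolated vertex $z$ and use the phase $\sigma_zY(\sigma_z\sigma)$. This averages the law of $(Y,\sigma_T)$ with its negation, which preserves (6).

Negating the side that contains $T^-$ gives a gadget for $\beta>\beta_c$. It satisfies (6) with every $s_v=1$.

**Lemma 5.7.** *Fix $d\ge3$, $|\beta|>\beta_c$, an integer $K_0\ge1$ and $b_0>0$. There are constants $b\ge b_0$ and $h$ with the following property. Let*
$$\mathcal H(y)=\mathrm{const}-\sum_{u<v}J_{uv}y_uy_v$$
*be an energy on $\{\pm1\}^N$, with symmetric integer couplings satisfying $\sum_v|J_{uv}|\le K_0$ for every $u$. If $\beta>0$, assume also that all $J_{uv}\ge0$. Let $\nu\propto e^{-b\mathcal H}$.*

*Then there are a graph $G$ on $hN$ vertices with maximum degree at most $d$, and an odd map $\mathbf Y:\{\pm1\}^{hN}\to\{\pm1\}^N$ that does not increase Hamming distances, such that*
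$$\mu_{G,\beta}(\mathbf Y=y)\le e^{N/50}\nu(y)\quad\text{for all }y.$$

*Proof.* Define $\kappa>0$ by $\tanh\kappa=\zeta^2\tanh|\beta|$. Let $K=\lceil b_0/\kappa\rceil$ and $b=K\kappa$. Take $N$ copies of the gadget with $k=KK_0$ and $\theta=1/100$, and let $\mathbf Y$ be their vector of phases. This map is odd and does not increase distances.

Join copies $u$ and $v$ by $K|J_{uv}|$ edges between terminals, using each terminal at most once. Choose the endpoints $i,j$ of each edge so that $\beta s_is_j$ has the sign of $J_{uv}$.

Under the product measures in (6), the expected weight of this edge is
$$\mathbb E\,e^{\beta\tau_i\tau_j}=\cosh\beta\,\big(1+\zeta^2s_is_jy_uy_v\tanh\beta\big).$$
This is proportional to $\exp(\kappa\operatorname{sgn}(J_{uv})y_uy_v)$. The new edges form a matching, so these factors multiply. Hence the total weight of the phase vector $y$ is a constant multiple of $e^{-b\mathcal H(y)}$, up to a factor $e^{\pm\theta N}$. Normalizing proves the lemma. ∎

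#### 5.4.2 Proof of Theorem 5.5

In both cases we build clusters for $\nu$ and take their nonempty preimages under $\mathbf Y$. This does not decrease distances, and it increases masses by a factor of at most $e^{N/50}$. Adding $O(1)$ isolated vertices then gives every large $n$, with $n=\Theta(N)$.

**Case 1: $\beta>\beta_c$.** Take a cubic graph on $N$ vertices with edge expansion at least a constant $h_0>0$. Let $\mathcal H(y)=\sum_{u\sim v}(1-y_uy_v)$, summed over its edges.

Outside the two balls of radius $N/4$ around the constant vectors, $\mathcal H\ge h_0N/2$. With $b_0=2/h_0$, these points have total $\nu$-mass at most $(2/e)^N$. This remains exponentially small after multiplication by $e^{N/50}$. The preimages of the two balls are at distance at least $N/2$. They have equal mass because $\mathbf Y$ is odd.

**Case 2: $\beta<-\beta_c$.** We start from a standard expander code [SS96]. There is $\alpha>0$ such that, for all large even $m$, some matrix $A\in\mathbb F_2^{(m/2)\times m}$ has $12$ ones in each row and $6$ in each column, and satisfies
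$$|Az|\ge|z|\quad\text{whenever }|z|\le\alpha m.\tag{7}$$
Here $|\cdot|$ denotes Hamming weight. Indeed, in a random $(6,12)$-biregular graph, with high probability every set $S$ of at most $\alpha m$ columns meets at least $4|S|$ rows. At least $2|S|$ of these rows then meet $S$ exactly once.

*The energy.* Introduce one code spin for each column and three auxiliary spins for each row, so that $N=5m/2$. For a row with code spins $x_1,\dots,x_{12}$ and auxiliary spins $a_0,a_1,a_2$, define the linear form
$$\Phi=\sum_{i=1}^{12}(x_1-x_i)-\sum_{j=0}^22^{j+1}(x_1-a_j).$$
Then
$$\tfrac12x_1\Phi=\#\{i:x_i\ne x_1\}-2\sum_{j=0}^22^j\,\mathbf 1[a_j\ne x_1].$$
Thus $\Phi=0$ can be achieved exactly when an even number of the $x_i$ equal $-1$. In that case the auxiliary spins achieving it are unique.

Let $\mathcal H=\sum_{\text{rows}}\Phi^2$. It has the form required by Lemma 5.7, with an absolute constant $K_0$. Every vector in the kernel of $A$ gives a state of energy zero. So the partition function of $\nu$ is at least $2^{m/2}=2^{N/5}$.

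*A gap in the distances.* Choose $\gamma>0$ so small that $88\gamma N\le\alpha m$ and that a Hamming ball of radius $44\gamma N$ has at most $2^{N/10}$ points. Let $\mathcal L=\{y:\mathcal H(y)\le\gamma N\}$. Take $y,y'\in\mathcal L$, and let $z$ indicate the code spins on which they differ.

Each $\Phi$ is an integer, so at most $2\gamma N$ rows have $\Phi\ne0$ in $y$ or $y'$. Hence $|Az|\le2\gamma N$. By (7), either $|z|>\alpha m$ or $|z|\le2\gamma N$.

In the second case, at most $12\gamma N$ rows meet the support of $z$. If a row avoids this support and has $\Phi=0$ in both states, its auxiliary spins agree by uniqueness. Therefore
$$|y-y'|\le2\gamma N+3\cdot14\gamma N=44\gamma N.$$

*The clusters.* We have shown that any two points of $\mathcal L$ are at distance either at most $44\gamma N$ or more than $\alpha m\ge88\gamma N$. Being within distance $44\gamma N$ is thus an equivalence relation on $\mathcal L$. Distinct classes are at distance more than $\alpha m$.

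Each class has at most $2^{N/10}$ points, each of weight at most $1$. Its $\nu$-mass is therefore at most $2^{-N/10}$. With $b_0=1/\gamma$, the complement of $\mathcal L$ has $\nu$-mass at most $(2/e)^N\le2^{-N/10}$.

After taking preimages, each of these masses is at most $e^{N/50}2^{-N/10}\le e^{-N/25}$. This proves the theorem. ∎

## 6 Conclusion and Open Problems

We have determined, up to logarithmic factors, the worst-case query complexity of identity testing for bounded-degree zero-field Ising models at every fixed temperature. The threshold at which approximate tensorization fails is a statistical barrier for both signs of the interaction.

Several questions remain. Our tester at the threshold uses optimal couplings, and we have not given a polynomial-time implementation with the same number of queries. We also do not know whether $\widetilde O(n^{3/2}/\varepsilon)$ calls suffice there for testing at KL divergence $\varepsilon$. Finally, Theorem 1.3 leaves open whether $0$-local testers for low-temperature ferromagnets can achieve $e^{\widetilde O(\sqrt n)}$ samples.

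## References

[ABN23] A. Anshu, N. Breuckmann, C. Nirkhe. NLTS Hamiltonians from good quantum codes. STOC 2023.

[BCŠV22] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102.

[BGJ+26] F. Bencs, L. A. Goldberg, M. Jenssen, M. Jerrum, G. Pete, G. Regts, Y. Yin. On the self-intersection time of non-backtracking random walks. arXiv:2608.09729.

[CCKR07] J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields*, 2007.

[CCYZ25] X. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413.

[CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.

[CRS15] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.

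[DHN11] H. Duminil-Copin, C. Hongler, P. Nolin. Connection probabilities and RSW-type bounds for the FK Ising model. *Comm. Pure Appl. Math.*, 2011. arXiv:0912.4253.

[Doz26] B. Dozier. The birthday paradox for non-backtracking walks on regular graphs. arXiv:2608.26321.

[GHKO25] W. Gay, W. He, N. Kocurek, R. O'Donnell. Sampling and identity-testing without approximate tensorization of entropy. arXiv:2506.23456.

[Gol17] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[Gri06] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[Leb74] J. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.*, 1974.

[MW73] B. McCoy, T. T. Wu. *The Two-Dimensional Ising Model*. Harvard University Press, 1973.

[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.

[RW99] D. Randall, D. Wilson. Sampling spin configurations of an Ising system. SODA 1999.

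[SS96] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

[SS14] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014. Numbering follows arXiv:1203.2602.

[Wei06] D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.

[Wor99] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.
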